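# Private Thompson Sampling under Bernoulli Rewards: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which one user holds all the rewards and requires each of them to be $\epsilon$-differentially private against the agent. Perturbing each reward separately multiplies the regret by a factor of order $\epsilon^{-2}$. A user with unlimited memory pays only an additive cost. We determine how much secret memory is needed to remove the factor: $(1+o(1))\log_2(1/\epsilon)$ bits.

With a counter of that size, Thompson Sampling attains the non-private Lai–Robbins coefficient up to a factor $1+o(1)$ and an additive term that does not depend on the gaps. With any fixed fraction fewer bits, no protocol does so. With $b$ bits, the factor is at least of order $\log(1/\epsilon)/b$, and with one bit it is exactly of order $1/\epsilon$. The lower bounds cover all adaptive, randomized mechanisms, with unlimited communication and unlimited memory at the agent.

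## 1. Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $N$ arms and tries to earn nearly as much as the best arm would. For Bernoulli rewards, the optimal regret grows as an explicit multiple of $\log T$ (Lai and Robbins, 1985). Thompson Sampling (TS) attains it (Agrawal and Goyal, 2013).

In a personalized service, the rewards are one person's reactions, such as whether a reminder was followed or a drug relieved a symptom. That person may want the agent to find the best arm without learning any single reaction. Differential privacy (DP) formalizes this requirement (Dwork et al., 2006). When the agent is not trusted, the usual tool is local differential privacy (LDP), under which each reward is randomized separately.

Locally private bandits were studied by Gajane et al. (2018), Basu et al. (2019) and Ren et al. (2020). Jiang, Zhao and Li (2023) analyze TS with linear and non-linear one-bit mechanisms, and they leave lower bounds for general mechanisms as future work. Their model has a special feature: all arms belong to one user, who protects each instantaneous reward. This user need not treat the rewards separately. Her device can remember something between rounds and still give the same guarantee. A general mechanism for this setting is therefore a mechanism with memory.

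The two extremes are understood. Without memory, the regret is multiplied by a factor of order $\epsilon^{-2}$ (Duchi et al., 2013; Ren et al., 2020). With unlimited memory, the device can act as a trusted curator, and privacy costs an additive $\Theta(N\log T/\epsilon)$ (Shariff and Sheffet, 2018; Sajed and Sheffet, 2019). Azize et al. (2025) found the exact coefficient in the latter case, and for close arms it equals the non-private one. Their algorithms store sums over growing batches, which takes order $\log T$ secret bits. We ask how many secret bits are really needed.

Inference with finite memory goes back to Hellman and Cover (1970). The closest lower bound is by Braverman,​ Garg and Woodruff (2020), who show that predicting the majority of $n$ random bits in a stream requires $\Omega(\log n)$ bits. Our proof borrows their idea of charging information to each time scale. Space lower bounds for private algorithms were proved by Dinur et al. (2023), under cryptographic assumptions, and by Epasto et al. (2026), for user-level privacy.

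All of these results restrict the total memory. Here the agent has unlimited memory, and the device may use it, for example by sending encrypted data and keeping only the key. Unlike in pan-privacy (Dwork et al., 2010), the device's state need not be private either. The difficulty is to show that these freedoms cannot replace secret storage.

This paper makes three contributions.

1. We give a TS algorithm that uses $\log_2(1/\epsilon)+\log_2(1/\gamma)+O(1)$ secret bits and multiplies the Lai–Robbins coefficient by at most $1+\gamma$.
2. We prove a strong data processing inequality for arbitrary finite-memory private mechanisms. It shows that the leading term $\log_2(1/\epsilon)$ is exact, and that even a bounded factor requires $\Omega(\log(1/\epsilon))$ bits.
3. We determine the optimal factor for one bit of memory, up to an absolute constant.

## 2. Model Setup and Problem Formulation

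There are $N\ge2$ arms. Arm $i$ has Bernoulli rewards with mean $\mu_i\in(1/4,3/4)$. The best arm is unique, and in the analysis we call it arm 1. Let $\Delta_i=\mu_1-\mu_i$, let $N_i$ be the number of pulls of arm $i$ in $T$ rounds, and let $\mathrm{Reg}(T)=\sum_i\Delta_i\mathbb E N_i$. The horizon $T$ is known. Logarithms are natural unless a base is shown, and $0<\epsilon<1$. The Lai–Robbins coefficient is

$$L(\mu)=\sum_{i\ne1}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)},$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

The user's device has a secret state $Z_t$ with $S$ possible values, that is, $b=\log_2S$ bits. Its initial state may be random. The public transcript is $H_t=(I_1,Y_1,\dots,I_t,Y_t)$. In round $t$, the agent chooses an arm $I_t$, possibly at random, based on $H_{t-1}$. The device sees the reward $R_t$ and draws

$$(Y_t,Z_t)\sim M_t(\,\cdot\mid Z_{t-1},R_t;H_{t-1},I_t).$$

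The report $Y_t$ lies in any countable set and may be blank. The kernels $M_t$ are arbitrary. Thus computation, fresh randomness, a clock and access to the whole transcript are free. Only the secret information carried between rounds is counted.

Let $P(h\mid r)$ be the probability of the transcript $h$ when the reward sequence is fixed to $r\in\{0,1\}^T$. A protocol is **$\epsilon$-private** if

$$P(h\mid r)\le e^\epsilon P(h\mid r')\tag{1}$$

whenever $r$ and $r'$ differ in one round. For $S=1$, this is LDP with adaptively chosen mechanisms. A protocol is **consistent** if $\mathrm{Reg}(T)=o(T^\alpha)$ for every instance and every $\alpha>0$.

The **price of privacy** $\Pi(S,\epsilon)$ is the infimum of all $c$ for which some $\epsilon$-private $S$-state protocol and some finite $B$ satisfy

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le c\,L(\mu)+B\qquad\text{for all instances }\mu .$$

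Since $B$ does not depend on $\mu$, the price is the factor by which privacy inflates the regret when arms are hard to distinguish. The results cited above give $\Pi(1,\epsilon)=\Theta(\epsilon^{-2})$, and price $1$ with unlimited memory.

## 3. A Finite-Memory Mechanism

The device keeps a counter, initially zero, and adds each reward to it modulo $S$. When the agent requests a report, the device sends

$$Y=Z+G\pmod S,\qquad \Pr(G=k)\propto e^{-\epsilon|k|}\quad(k\in\mathbb Z),$$

and resets the counter. This is the geometric mechanism (Ghosh et al., 2012) reduced modulo $S$. Modular noisy sums also appear in distributed private bandits (Chowdhury and Zhou, 2023).

A *block* consists of $n$ pulls of one arm, with a report at the last pull. To interpret a report, the agent uses a window $W=[w,w+\delta]\subseteq[0,1]$ that it believes contains the arm's mean. Put

$$\omega=2\pi/S,\qquad \zeta=e^{\mathrm i\omega},\qquad \lambda(p)=1-p+p\zeta .$$

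Choose $u\in\mathbb C$ with $|u|=1$ so that $u(\zeta-1)\lambda(w)^{n-1}$ is real and nonnegative. The *score* of the block is

$$X=\tfrac12+\tfrac14\operatorname{Re}(u\zeta^Y).$$

Let $g(p)$ be the expected score of an arm with mean $p$.

**Theorem 1.** *The mechanism is $\epsilon$-private for every strategy of the agent. If $\chi:=\omega^2(\epsilon^{-2}+n+2n^2\delta^2)<1$, then for every $p\in W$,*

$$g'(p)\ge(1-\chi)\frac{n\omega}4,\qquad \operatorname{Var}X\le\frac{\omega^2}{16}\left(np(1-p)+\frac2{\epsilon^2}\right).$$

The proof is in Appendix A. Algorithm 1 first narrows the window, in the manner of phase estimation (Kitaev, 1995). It then runs the non-parametric Thompson Sampling algorithm (NPTS) of Riou and Honda (2020) on the scores.

**Algorithm 1 (TS with a modular counter).** Stop after $T$ pulls.

1. Set $W=[1/4,3/4]$ and make every arm active.
2. While the width $\delta$ of $W$ exceeds $10/S$:
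   - Play each active arm for $m=\lceil10^6\log T\rceil$ blocks of length $n=\lfloor S/(20\delta)\rfloor$.
   - Let $\hat\mu_i\in W$ be the point at which $g$ is closest to the average of these scores for arm $i$. Let $\hat\mu=\max_i\hat\mu_i$.
   - Deactivate every arm with $\hat\mu_i<\hat\mu-\delta/8$.
   - Replace $W$ by its left, middle or right half, choosing one that contains $W\cap[\hat\mu-3\delta/16,\hat\mu+\delta/16]$.
3. Set $n=\lceil S/\epsilon\rceil$ and give each active arm a list containing the single value $1$. Repeat:
   - For each active arm, average its list with fresh $\mathrm{Dirichlet}(1,\dots,1)$ weights.
   - Play one block of the arm with the largest average, and append the score to its list.

The new window in Step 2 always exists, since every subinterval of $W$ of length at most $\delta/4$ lies in one of the three halves.

**Remark 1.** Jiang et al. (2023) suggest that non-linear response functions can separate close arms faster. Their three functions agree at $0$ and $1$, so they coincide on Bernoulli rewards. More generally, the output law of a memoryless mechanism is affine in the mean. Memory permits a response $g$ that is steep inside the window where the contending arms lie.

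## 4. Cumulative Regret Bounds

### 4.1 Problem-dependent upper bound for the modular counter

The following bound is proved in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ such that, if $A:=S\epsilon\ge1000$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\Big(1+\frac CA\Big)L(\mu)+\frac{CAN}{\epsilon}$$

*on every instance.*

**Proof outline for Theorem 2.** Narrowing the window costs $O(S\log T)$ per arm. In Step 3, the block length satisfies $\epsilon^{-2}\ll n\ll S^2$. The sampling noise in a block therefore dominates the privacy noise, while remaining small relative to the modulus. The scores retain almost all the information in the rewards.

**Remark 2.** The memory depends on neither $T$, $N$ nor the gaps. For fixed $A$, the additive term has the order $N/\epsilon$ that is unavoidable even with a trusted curator.

### 4.2 Problem-dependent lower bound for general mechanisms

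For $S\ge2$, let $\kappa=\kappa(S,\epsilon)$ be the minimum of $1$ and all the following numbers that apply:

- **(a)** $120\,b/\log_2(1/\epsilon)$;
- **(b)** $1-2^{-j}$, for any integer $j\ge12$ with $b<(1-12/j)\log_2(1/\epsilon)-j$;
- **(c)** $7\epsilon$, if $S=2$.

Write $P_\mu$ for the law of the transcript under $\mu$. Our main theorem is proved in Appendices C and D.

**Theorem 3.** *Consider any $\epsilon$-private $S$-state protocol. If $\mu$ and $\mu'$ differ only in arm $i$, then for every $T$,*

$$\mathrm{KL}(P_\mu\|P_{\mu'})\le\kappa\;\mathbb E_\mu[N_i]\;\mathrm{kl}(\mu_i,\mu_i').\tag{2}$$

*If the protocol is consistent, then on every instance*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\frac{L(\mu)}{\kappa}.$$

**Proof outline for Theorem 3.** Condition on the entire transcript. The rewards of arm $i$ then form a hidden Markov process with $S$ states. The curvature of the log-likelihood measures how much this conditioning reduces the variance of their sum.

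Privacy prevents any substantial reduction over intervals much shorter than $\epsilon^{-2}$. A reduction in the long run thus forces the hidden states to carry information about partial sums at every shorter scale. We bound the information at each scale by increments of one monotone entropy function, whose total increase is at most $b$ bits.

There are about $2\log_2(1/\epsilon)$ dyadic scales. A nearly lossless protocol needs almost half a bit per scale, which gives the exact leading constant.

**Corollary 1 (the memory threshold).**

1. *If $\epsilon\to0$ and $b-\log_2(1/\epsilon)\to\infty$, then $\Pi(S,\epsilon)\to1$.*
2. *Fix $\gamma\in(0,1)$. For all sufficiently small $\epsilon$, if $1\le b\le(1-\gamma)\log_2(1/\epsilon)$, then $\Pi(S,\epsilon)\ge1+2^{-\lceil24/\gamma\rceil}$.*
3. *For every $S\ge2$, we have $\Pi(S,\epsilon)\ge\log_2(1/\epsilon)/(120\,b)$.*
4. *For one bit, $1/(7\epsilon)\le\Pi(2,\epsilon)\le24/\epsilon$.*

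*Proof.* Any protocol admitted in the definition of $\Pi$ is consistent, and $L(\mu)$ is unbounded. Theorem 3 therefore gives $\Pi\ge1/\kappa\ge1$. This proves all the lower bounds, with $j=\lceil24/\gamma\rceil$ in part 2. Part 1 follows from Theorem 2.

For the upper bound in part 4, we use secret subsampling (Kasiviswanathan et al., 2011). Take blocks of length $n=\lceil1/\epsilon\rceil$. At step $k$ of a block, overwrite the stored bit $Z$ with the current reward with probability $1/k$. At the end, report $1$ with probability $(1+Z)/3$.

Both reports have probability at least $1/3$, and changing one reward changes these probabilities by $1/(3n)$. Hence (1) holds. The reports form a Bernoulli bandit with gaps $\Delta_i/3$, on which Beta–Bernoulli TS attains the Lai–Robbins coefficient (Agrawal and Goyal, 2013). By Pinsker's inequality, the resulting regret coefficient in the original problem is at most $\frac{9n}2\sum_{i\ne1}\Delta_i^{-1}$. Since $\mathrm{kl}(\mu_i,\mu_1)\le\frac83\Delta_i^2$, this is at most $12nL(\mu)\le24L(\mu)/\epsilon$. ∎

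**Remark 3.** Inequality (2) also applies to a single stream of coin tosses. Letting $\mu_i'\to\mu_i$ shows that any private $S$-state streaming algorithm retains at most a fraction $\kappa$ of the Fisher information about the bias. The memory lower bound therefore holds for efficient private estimation as well.

## 5. Conclusion and Future Work

When one user holds all the rewards, the multiplicative cost of privacy can be removed with $(1+o(1))\log_2(1/\epsilon)$ secret bits, and this amount is necessary. No amount of communication or public memory lowers the leading constant.

We have not determined the growth of $\Pi(S,\epsilon)$ for $3\le S\ll1/\epsilon$. In particular, it remains open whether $\epsilon^{-1+\gamma}$ states permit a bounded price, although they do not permit a price tending to one. Approximate DP is also open. Our constants have not been optimized.

## Appendix A. Proof for Theorem 1

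For a fixed transcript, $P(h\mid r)$ is a product of the agent's action probabilities, which do not depend on $r$, and one factor for each report. Changing one reward shifts at most one reported count, by one. This changes the corresponding factor by a ratio of at most $e^\epsilon$, which proves (1).

The noise has variance $1/(2\sinh^2(\epsilon/2))\le2/\epsilon^2$. The score is an $(\omega/4)$-Lipschitz function of the integer count plus $G$. This gives the variance bound.

Let $\rho=\mathbb E\zeta^G=\mathbb E\cos(\omega G)\ge1-\omega^2/\epsilon^2$. Then $g(p)=\frac12+\frac\rho4\operatorname{Re}(u\lambda(p)^n)$, so

$$g'(p)=\frac{n\rho}4\,|\zeta-1|\,|\lambda(p)|^{n-1}\cos\phi,\qquad \phi=(n-1)\big(\arg\lambda(p)-\arg\lambda(w)\big).$$

We have $\omega(1-\omega^2/24)\le|\zeta-1|\le\omega$. Since $\chi<1$ implies $\omega<1$, we also have

$$|\lambda(p)|\ge|\lambda(p)|^2=1-p(1-p)|\zeta-1|^2\ge1-\omega^2/4\ge\tfrac12 .$$

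It follows that $|\frac{d}{dp}\arg\lambda|\le2\omega$, and hence $\cos\phi\ge1-2n^2\omega^2\delta^2$. Multiplying these positive lower bounds gives $g'(p)\ge(1-\chi)n\omega/4$. ∎

## Appendix B. Proof for Theorem 2

**Narrowing the window.** In Step 2, the three terms of $\chi$ are at most $0.1$, $0.2$ and $0.2$. Also $n\ge S/(40\delta)$. Theorem 1 gives $g'\ge1/(60\delta)$ on $W$.

Suppose that arm 1 is active and that all active means lie in $W$. By Hoeffding's inequality, each average score is within $1/960$ of its expectation, except with probability at most $2T^{-2}$. If all of them are, then $|\hat\mu_i-\mu_i|\le\delta/16$ for every active arm. Arm 1 then survives, and every surviving mean lies in $[\hat\mu-3\delta/16,\hat\mu+\delta/16]$. So the supposition is preserved.

At most $T$ averages are computed. Failures therefore have total probability at most $2/T$ and contribute at most $2$ to the regret. Without a failure, arm $i$ is active only while $\delta\ge\Delta_i$. Summing over the dyadic widths, its regret in Step 2 is at most

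$$\Delta_i\sum_{\delta\ge\Delta_i}\frac{mS}{20\delta}\le\frac{mS}{10}=O(S\log T).\tag{3}$$

**The guarantee for NPTS.** We use the following result of Riou and Honda (2020). Let $\nu_i$ be laws on $[0,1]$ with means $g_i$, with a unique largest mean $g_1<1$. Put $d_i=g_1-g_i$ and

$$K_i=\inf\{\mathrm{KL}(\nu_i\|\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean greater than }g_1\}.$$

Then the regret of NPTS over $T$ rounds is at most $\sum_{i\ne1}(d_i/K_i)\log T+o(\log T)$.

We bound $K_i$ by the dual argument of Honda and Takemura (2010). Let $X\sim\nu_i$ have variance $\tau_i^2$, and put $q=\tau_i^2+d_i^2$. For $0\le\alpha<1$, the variable $1+\alpha(g_1-X)$ has mean at most one under every admissible $\nu'$. The variational formula for KL gives

$$K_i\ge\mathbb E\log\big(1+\alpha(g_1-X)\big)\ge\alpha d_i-\frac{\alpha^2q}{2(1-\alpha)}.$$

The last step uses $\log(1+x)\ge x-x^2/(2(1-\alpha))$ for $x\ge-\alpha$. Taking $\alpha=d_i/(q+d_i)$ gives $K_i\ge d_i^2/(2(q+d_i))$, so

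$$d_i/K_i\le2\tau_i^2/d_i+4.\tag{4}$$

**The sampling stage.** In Step 3, $\delta\le10/S$ and $n\le2S^2/A$. Thus

$$\chi\le40\,(2/A+801/A^2)\le120/A.$$

Put $s=(1-\chi)n\omega/4$. If Step 2 did not fail, Theorem 1 gives $d_i\ge s\Delta_i$ for every active arm. The true regret in Step 3 is then at most $n/s$ times the regret of NPTS on the scores over $T$ blocks. There are finitely many possible windows and active sets, so the $o(\log T)$ term is uniform over them.

By (4) and the variance bound, arm $i$ contributes a coefficient of at most

$$\frac ns\left(\frac{2\tau_i^2}{s\Delta_i}+4\right)\le\frac{2\big(\mu_i(1-\mu_i)+2/A\big)}{(1-\chi)^2\Delta_i}+\frac{16}{(1-\chi)\omega}.$$

Since $\mu_i(1-\mu_i)\ge3/16$, this is at most $(1+O(1/A))\,2\mu_i(1-\mu_i)/\Delta_i+O(S)$.

Finally, $\mathrm{kl}(\mu_i,\mu_1)=\int_{\mu_i}^{\mu_1}\frac{x-\mu_i}{x(1-x)}\,dx$, and $x(1-x)\ge\mu_i(1-\mu_i)-\Delta_i$ on this interval. Hence

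$$\frac{2\mu_i(1-\mu_i)}{\Delta_i}\le\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}+2.$$

Adding (3) and summing over the arms proves the theorem. ∎

## Appendix C. A variance inequality for private hidden Markov processes

**Proposition 1.** *Let $F(x)=B_1(x_1)\cdots B_n(x_n)>0$ on $\{0,1\}^n$ be a scalar-valued product of nonnegative matrices, each with at most $S$ rows and columns. Suppose that $F(x)\le e^\epsilon F(x')$ whenever $x$ and $x'$ differ in one coordinate. For $p\in[1/4,3/4]$, let $(R_1,\dots,R_n)$ have the law*

$$Q(x)\propto F(x)\prod_tp^{x_t}(1-p)^{1-x_t}.$$

*Then $\operatorname{Var}_Q(\sum_tR_t)\ge(1-\kappa)\,np(1-p)$.*

Write $\sigma^2=p(1-p)\ge3/16$, and define the variance deficit

$$D=1-\frac{\operatorname{Var}_Q(\sum_tR_t)}{n\sigma^2}\le1.$$

We show that $D$ is at most each of the numbers (a), (b) and (c) that applies.

### C.1 Preliminaries

Introduce hidden states by giving $(x,z)$ probability proportional to

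$$\prod_tB_t(x_t)_{z_{t-1}z_t}\,p^{x_t}(1-p)^{1-x_t}.$$

The states $Z_0$ and $Z_n$ are constant. Concatenate independent copies to obtain a process $(R_t,Z_t)_{t\in\mathbb Z}$ whose law has period $n$. We write $\operatorname{av}_t$ for the average over one period.

The product form gives the following Markov property. Given the states at any set of times, the pieces between consecutive times are independent, and the law of each depends only on its two end states.

Given all other rewards, the log-odds of $R_t=1$ are within $\epsilon$ of those of $p$. By averaging, the same holds given any subset of the other rewards. Any such conditional probability $p'$ therefore satisfies

$$|p'-p|\le\frac\epsilon4,\qquad e^{-\epsilon}\le\frac{p'(1-p')}{\sigma^2}\le e^\epsilon,\qquad \mathrm{kl}(p',p)\le\frac{\epsilon^2}8.\tag{5}$$

Let $P$ denote the i.i.d. Bernoulli$(p)$ law on whichever coordinates are being considered. By the chain rule, for every finite set $E$ of times,

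$$\mathrm{KL}(Q_{R_E}\|P)\le|E|\epsilon^2/8.\tag{6}$$

Put $U_{s,t}=\sigma^{-1}\sum_{s<k\le t}(R_k-p)$. Split $U_{t,t+m}$ into its martingale and predictable parts in the filtration of the rewards alone. By (5), the first has $L^2$ norm between $e^{-\epsilon/2}\sqrt m$ and $e^{\epsilon/2}\sqrt m$. The second has absolute value at most $m\epsilon$. Therefore

$$\left|\frac{\|U_{t,t+m}\|_2}{\sqrt m}-1\right|\le2\epsilon\sqrt m.\tag{7}$$

Define

$$v(m)=\frac1m\operatorname{av}_t\mathbb E\operatorname{Var}(U_{t,t+m}\mid Z_t,Z_{t+m}),$$

$$a(m)=\frac1m\operatorname{av}_t\mathbb E\big[\mathbb E(U_{t,t+m}\mid Z_t,Z_{t+m})^2\big].$$

**Lemma 1.** *For every $m\ge1$, we have $v(m)\le1-D$ and $a(m)\ge D-4\epsilon\sqrt m$.*

*Proof.* Condition on $Z_t,Z_{t+m},\dots,Z_{t+Km}$. The Markov property and the law of total variance give

$$\operatorname{av}_t\operatorname{Var}U_{t,t+Km}\ge Km\,v(m).$$

The concatenated copies are independent, so the left side divided by $Km$ tends to $1-D$ as $K\to\infty$. This proves the first claim. The second follows because (7) gives

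$$a(m)+v(m)=\operatorname{av}_t\mathbb E U_{t,t+m}^2/m\ge1-4\epsilon\sqrt m.\qquad∎$$

### C.2 The information at one scale

Let $\mathsf H$ denote Shannon entropy, and put

$$\eta(m)=\operatorname{av}_t\mathsf H(Z_t\mid Z_{t-m}).$$

Then $0\le\eta\le\log S$, and $\eta$ is nondecreasing by the Markov property.

For $M>2m$, call $(t+m,t+M-m]$ the *interior* of the block $(t,t+M]$. Call the two remaining intervals of length $m$ its *margins*. Define

$$J(M,m)=\operatorname{av}_t\mathbb E\,\mathrm{KL}\big(Q_{R_{\mathrm{interior}}\mid Z_t,Z_{t+M}}\,\big\|\,P\big).$$

**Lemma 2.** *For $m\ge1$ and $M>2m$,*

$$J(M,m)\le[\eta(M)-\eta(m)]+[\eta(2m)-\eta(m)]+M\epsilon^2/8.$$

*Proof.* Consider $K$ consecutive blocks with endpoints $t_k=t+kM$, for $0\le k\le K$. Let

- $\mathcal R$ be the rewards in their interiors;
- $\mathcal Z$ be the states at the times $t_k$;
- $\mathcal Z'$ be the states at the times $t_k-m$ and $t_k+m$.

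Given $\mathcal Z$, the interiors are independent. The sum of their expected conditional divergences from $P$ therefore equals

$$\mathbb E\,\mathrm{KL}(Q_{\mathcal R\mid\mathcal Z}\|P)=I(\mathcal R;\mathcal Z)+\mathrm{KL}(Q_{\mathcal R}\|P).$$

By (6), the last term is at most $KM\epsilon^2/8$.

Given $\mathcal Z'$, the variables $\mathcal R$ and $\mathcal Z$ belong to different pieces of the process, so they are independent. Hence

$$I(\mathcal R;\mathcal Z)\le I(\mathcal Z';\mathcal Z)=\mathsf H(\mathcal Z)-\sum_{k=0}^K\mathsf H(Z_{t_k}\mid Z_{t_k-m},Z_{t_k+m}).$$

The average of $\mathsf H(\mathcal Z)$ over $t$ is at most $\log S+K\eta(M)$. The chain rule and the Markov property give

$$\mathsf H(Z_s\mid Z_{s-m},Z_{s+m})=\mathsf H(Z_s\mid Z_{s-m})+\mathsf H(Z_{s+m}\mid Z_s)-\mathsf H(Z_{s+m}\mid Z_{s-m}),$$

whose average is $2\eta(m)-\eta(2m)$. Combining these bounds,

$$KJ(M,m)\le\log S+K\eta(M)-(K+1)\big(2\eta(m)-\eta(2m)\big)+KM\epsilon^2/8.$$

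Divide by $K$ and let $K\to\infty$. ∎

### C.3 Proof of bound (a)

For any law $Q'$ of $\ell$ bits, Hoeffding's lemma and the variational formula for KL give

$$\Big(\mathbb E_{Q'}\sum_k\frac{R_k-p}\sigma\Big)^2\le\frac{\ell}{2\sigma^2}\mathrm{KL}(Q'\|P)\le\frac{8\ell}3\mathrm{KL}(Q'\|P).\tag{8}$$

Split $\mathbb E(U_{t,t+M}\mid Z_t,Z_{t+M})$ into the contributions of the interior and the two margins. Take $L^2$ norms with respect to both $Q$ and the average over $t$.

By (8), the interior contributes at most $\sqrt{8MJ(M,m)/3}$. For a margin, first condition also on its own end states. The Markov property and Jensen's inequality bound its contribution by $\sqrt{m\,a(m)}$. Thus

$$\sqrt{M\,a(M)}\le\sqrt{\tfrac83MJ(M,m)}+2\sqrt{m\,a(m)}.$$

Put $a_k=a(16^k)$ and $J_k=J(16^k,16^{k-1})$. The last inequality implies

$$a_k\le\tfrac{16}3J_k+\tfrac12a_{k-1}.$$

Let $K=\lfloor\log_{16}(1/\epsilon)\rfloor$. Lemma 2 and the monotonicity of $\eta$ give $\sum_{k=1}^KJ_k\le2\log S+1/7$. Also $a_0\le3$, since $(R_t-p)^2/\sigma^2\le3$. Summing the recursion gives

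$$\sum_{k=1}^Ka_k\le\frac{32}3\sum_{k=1}^KJ_k+a_0\le22\log S+5.$$

By Lemma 1, the same sum is at least $KD-4\epsilon\sum_{k=1}^K4^k\ge KD-6$. Since $D\le1$ and $S\ge2$,

$$(K+1)D\le22\log S+12\le40\log S.$$

As $K+1\ge\log(1/\epsilon)/\log16$, we obtain $D\le120\log S/\log(1/\epsilon)$, which is (a).

### C.4 Proof of bound (b)

Suppose that $D\ge1-2^{-j}$ for some $j\ge12$. We show that $b\ge(1-12/j)\log_2(1/\epsilon)-j$. We may assume $2^j\le\epsilon^{-2}$, since otherwise the claim is trivial.

Fix $m=2^i$, where $i\ge0$ and $M:=2^jm\le\epsilon^{-2}$. By Lemma 1, $Mv(M)\le m$. By (7), the normalized sum over each margin has $L^2$ norm at most $3\sqrt m$.

Let $V$ be the number of ones in the interior. The triangle inequality for the averaged conditional standard deviation gives

$$\operatorname{av}_t\mathbb E\operatorname{Var}(V\mid Z_t,Z_{t+M})\le\sigma^2(\sqrt m+6\sqrt m)^2=49m\sigma^2.$$

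An integer-valued variable with variance $\tau^2$ has entropy at most $\frac12\log(2\pi e(\tau^2+1/12))$. This follows by adding an independent uniform variable on $[0,1]$ and applying the Gaussian entropy bound. Since $1/12\le m\sigma^2$, Jensen's inequality gives

$$\operatorname{av}_t\mathsf H(V\mid Z_t,Z_{t+M})\le\tfrac12\log(100\pi e\,m\sigma^2).\tag{9}$$

Under $P$, the variable $V$ is binomial with $\ell=M-2m\ge M/2$ trials. By Fourier inversion, each of its probabilities is at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\ell\sigma^2s^2/\pi^2}\,ds\le(\ell\sigma^2)^{-1/2}.$$

Any law for $V$ thus has divergence from this binomial law at least $\frac12\log(\ell\sigma^2)$ minus its own entropy. By data processing and (9),

$$J(2^jm,m)\ge\frac12\log\frac{2^j}{200\pi e}\ge\frac{j-11}2\log2.\tag{10}$$

There are at least $2\log_2(1/\epsilon)-j$ admissible values of $i$. Sum Lemma 2 over them.

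- The terms $\eta(2^{i+j})-\eta(2^i)$ telescope within each residue class of $i$ modulo $j$. They total at most $j\log S$.
- The terms $\eta(2^{i+1})-\eta(2^i)$ total at most $\log S$.
- The terms $M\epsilon^2/8$ total at most $1/4$.

Comparison with (10) yields

$$(j-11)\Big(\log_2\frac1\epsilon-\frac j2\Big)\le(j+1)\,b+1.$$

This implies $b\ge(1-12/j)\log_2(1/\epsilon)-j$, as claimed.

### C.5 Proof of bound (c)

Let $S=2$, and work with a single copy of the process. For $1\le t<n$, the prefix vectors $B_1(x_1)\cdots B_t(x_t)$ form a finite set of nonzero vectors in the nonnegative quadrant. Two of them, possibly equal, generate its cone. Call them $u_{t,1}$ and $u_{t,2}$.

Each $u_{t-1,z}B_t(x)$ is again a prefix vector, so it is a nonnegative combination of $u_{t,1}$ and $u_{t,2}$. The coefficients give a new two-state representation of $F$. In this representation, conditioning on a state gives the same law for future rewards as conditioning on an actual prefix. In particular, (5) applies to $Q(R_t=1\mid Z_{t-1}=z)$.

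Define

$$f_t(z)=\mathbb E\Big[\sum_{k>t}R_k\,\Big|\,Z_t=z\Big],\qquad d_t=|f_t(1)-f_t(2)|,$$

with $d_0=d_n=0$. The orthogonal increments of the Doob martingale of $\sum_tR_t$ give

$$\operatorname{Var}\sum_tR_t=\sum_t\mathbb E\operatorname{Var}\big(R_t+f_t(Z_t)\mid Z_{t-1}\big).\tag{11}$$

For fixed $t$, put $q_z=Q(Z_t=1\mid Z_{t-1}=z)$ and $c_t=\max_z\min(q_z,1-q_z)$. Since $R_t\in[0,1]$,

$$\big|\operatorname{Cov}(R_t,f_t(Z_t)\mid Z_{t-1}=z)\big|\le q_z(1-q_z)d_t\le c_td_t.$$

Also $|q_1-q_2|\le1-c_t$. Together with (5), this gives

$$d_{t-1}\le\epsilon/2+(1-c_t)d_t,$$

which is trivial for $t=1$. Summing yields $\sum_tc_td_t\le n\epsilon/2$. By (5) and (11),

$$\operatorname{Var}\sum_tR_t\ge ne^{-\epsilon}\sigma^2-n\epsilon\ge(1-7\epsilon)n\sigma^2.$$

This completes the proof of Proposition 1. ∎

## Appendix D. Proof for Theorem 3

Fix a transcript $h$ of positive probability in which arm $i$ is played $n$ times. Average $P(h\mid r)$ over the rewards of the other arms, and call the result $F(x)$, where $x\in\{0,1\}^n$ lists the rewards of arm $i$.

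With $h$ fixed, each round contributes a nonnegative $S\times S$ matrix. Absorb the matrices of the other rounds, the initial law and the final summation over states into neighboring factors. Then $F$ has the form required in Proposition 1. By (1), it is positive and satisfies the ratio condition.

Let $\theta$ be the log-odds of the mean of arm $i$, and let $\psi(\theta)=\log(1+e^\theta)$. The log-likelihood of $h$ is

$$\ell_h(\theta)=\log\sum_xF(x)e^{\theta\sum_tx_t}-n\psi(\theta).$$

Proposition 1 gives

$$\ell_h''(\theta)=\operatorname{Var}_Q\Big(\sum_tR_t\Big)-n\psi''(\theta)\ge-\kappa n\psi''(\theta)$$

throughout the allowed range of means. For $n=0$ this holds trivially. So $\ell_h+\kappa n\psi$ is convex on that range.

Let $\theta$ and $\theta'$ correspond to $\mu_i$ and $\mu_i'$. Since

$$\psi(\theta')-\psi(\theta)-\psi'(\theta)(\theta'-\theta)=\mathrm{kl}(\mu_i,\mu_i'),$$

the tangent inequality at $\theta$ gives

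$$\log\frac{P_\mu(h)}{P_{\mu'}(h)}\le\kappa n\,\mathrm{kl}(\mu_i,\mu_i')-(\theta'-\theta)\,\ell_h'(\theta).$$

Moreover,

$$\ell'_{H_T}(\theta)=\mathbb E_\mu\Big[\sum_t\mathbf 1\{I_t=i\}(R_t-\mu_i)\,\Big|\,H_T\Big]$$

has mean zero. Averaging over $h\sim P_\mu$ proves (2).

For the regret bound, fix $i\ne1$ and take $\mu_i'\in(\mu_1,3/4)$. Consistency and Markov's inequality give, for every $\alpha>0$,

$$P_\mu(N_i>T/2)+P_{\mu'}(N_i\le T/2)=o(T^{\alpha-1}).$$

By the Bretagnolle–Huber inequality, the left side is at least $\frac12\exp(-\mathrm{KL}(P_\mu\|P_{\mu'}))$. Hence (2) implies

$$\liminf_{T\to\infty}\frac{\mathbb E_\mu N_i}{\log T}\ge\frac1{\kappa\,\mathrm{kl}(\mu_i,\mu_i')}.$$

Let $\mu_i'\downarrow\mu_1$, multiply by $\Delta_i$, and sum over $i\ne1$. ∎
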